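# COMPRESSIVE SENSING BY RANDOM CONVOLUTION WITHOUT RANDOM SIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romberg proved that a signal of length $n$ that is $S$-sparse in an arbitrary orthobasis can be recovered from $m\gtrsim S\log n+\log^3n$ random samples of its convolution with a random-phase pulse, provided that its coefficients have random signs. For arbitrary signs, the known bound is $S\log^2n$. We show that for $\log n\le S\le n^{1-\varepsilon}$ and a fixed probability of failure, the worst-case number of samples needed by $\ell_1$ minimization is of order exactly $S\log n\log\log n$. We also find the exact order for smaller $S$ and for a wide range of failure probabilities. A reweighting of the $\ell_1$ norm that does not depend on the signal removes the iterated logarithm, so that $S\log n+\log^3n$ samples suffice for any given support and signs. Recovering all $S$-sparse signals at once by $\ell_1$ minimization can require $S\log^2n$ samples.

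## 1. Introduction

Compressive sensing recovers a signal $x_0\in\mathbb R^n$ from $m\ll n$ linear measurements $y=\Phi x_0$. The signal is assumed to have the form $x_0=\Psi\alpha_0$, where $\Psi$ is a known orthogonal matrix and $\alpha_0$ has $S$ nonzero entries. The standard decoder is

$$\min_\alpha\|\alpha\|_1\quad\text{subject to}\quad\Phi\Psi\alpha=y.\tag{1.1}$$

Romberg [16] proposed to measure $x_0$ by convolving it with a random pulse and subsampling. This scheme is fast and works in every basis $\Psi$. His main theorem says that if $\alpha_0$ has a fixed support and *uniformly random signs*, then (1.1) succeeds with probability $1-O(n^{-1})$ once

$$m\ge C(S\log n+\log^3n).\tag{1.2}$$

The signs belong to the signal, however, and the sensing system cannot randomize them. For prescribed signs one can use the theorem of Candès and Plan [4]. Since the squared coherence of the system is of order $\log n$, it gives failure probability $\delta+O(n^{-1})$ when

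$$m\ge C\,S\log^2n\cdot\log(1/\delta).\tag{1.3}$$

This paper determines the cost of prescribed signs for (1.1), and shows how a modified decoder avoids that cost. The rest of this section gives the model and the results. Section 2 comments on applications, Section 3 contains the proofs, and the appendix states the concentration inequalities that we use.

### 1.1. Random convolution

Let $n\ge4$ be even. Index time and frequency by $\mathbb Z_n$, and write $e(u)=\exp(2\pi iu/n)$. With $\hat x$ the unitary Fourier transform, the convolution operator of [16] is

$$(Hx)(t)=\sum_{\omega\in\mathbb Z_n}\sigma_\omega\hat x(\omega)e(\omega t).$$

Here $\sigma_0$ and $\sigma_{n/2}$ are uniform signs, and $\sigma_\omega=\exp(i\vartheta_\omega)$ for $0<\omega<n/2$, with $\vartheta_\omega$ uniform on $[0,2\pi]$. These variables are independent, and $\sigma_{-\omega}=\overline{\sigma_\omega}$. Thus $H$ is real and $H^*H=nI$.

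### 1.2. Subsampling

Let $\Omega\subset\mathbb Z_n$ be a uniformly random set of size $m\le n$, independent of $H$. We take $\Phi=R_\Omega H$, where $R_\Omega$ is restriction to $\Omega$. In the proofs, $\Omega$ is realized as the first $m$ distinct values of an independent uniform sequence $t_1,t_2,\ldots$ in $\mathbb Z_n$.

### 1.3. Main results

Logarithms are natural, and $C,c$ denote positive absolute constants unless a dependence is indicated. Fix a set $\Gamma\subset\{1,\dots,n\}$ of size $S\ge1$ and signs $z\in\{\pm1\}^\Gamma$. A program *recovers* $(\Gamma,z)$ if every $\alpha_0$ with support $\Gamma$ and signs $z$ is its unique solution for the data $y=\Phi\Psi\alpha_0$. Put

$$s_\delta=S\log\frac{2\min(S,\log n)}{\delta},\qquad M(s)=\frac{\sqrt s\,\log^{3/2}n}{\log\big(1+\sqrt{(\log n)/s}\big)}.$$

The function $M$ is increasing, $M(as)\le aM(s)$ for $a\ge1$, and $M(s)\ge s\log n$. When $s\ge\log n$, we also have $M(s)\le2s\log n$.

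**Theorem 1.1.** *Let $\Psi,\Gamma,z$ be arbitrary, and let $1/n\le\delta\le1/2$. If*

$$m\ge C\,M(s_\delta),\tag{1.4}$$

*then (1.1) recovers $(\Gamma,z)$ with probability at least $1-\delta$. If $z$ is instead uniformly random, $s_\delta$ may be replaced by $\min(s_\delta,\,S+\log^2n)$.*

The last assertion contains (1.2). For $S\ge\log n$, condition (1.4) reads

$$m\gtrsim S\log n\,\big(\log\log n+\log(1/\delta)\big).$$

For every $S$ and $\delta$, it is of smaller order than (1.3).

The iterated logarithm comes from a few columns $U_j$ of $U=H\Psi$ that happen to be concentrated in time. We can penalize these columns by solving

$$\min_\alpha\sum_jw_j|\alpha_j|\quad\text{subject to}\quad\Phi\Psi\alpha=y.\tag{1.5}$$

Write $\|f\|_{L^q}=(n^{-1}\sum_t|f(t)|^q)^{1/q}$. Set $p=10+\log(1/\delta)$, $\theta=32\sqrt{\log p}$ and $d(u)=(|u|-\theta)_+$, and define

$$w_j=\begin{cases}1+p^6\,\|d(U_j)\|_{L^4}^4,&p^{30}\le\log n,\\[2pt]1+\sqrt{\log n}\,\|d(U_j)\|_{L^2},&p^{30}>\log n.\end{cases}\tag{1.6}$$

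These weights depend only on $H$, $\Psi$ and $\delta$.

**Theorem 1.2.** *Let $\Psi,\Gamma,z$ be arbitrary, and let $1/n\le\delta\le1/2$. If*

$$m\ge C\,(S\log n\cdot\log p+p\log^3n),\tag{1.7}$$

*then (1.5) with the weights (1.6) recovers $(\Gamma,z)$ with probability at least $1-\delta$.*

For fixed $\delta$, this is the count (1.2) with no assumption on the signs. For $\delta=1/n$, it is $S\log n\log\log n+\log^4n$.

Without weights, Theorem 1.1 is sharp.

**Theorem 1.3.** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that the following holds for all sufficiently large $n$. Let $1\le S\le n^{1-\varepsilon}$ and $\max(e^{-S},1/n)\le\delta\le1/2$. For every $(\Gamma,z)$ there is an orthogonal matrix $\Psi$ such that, whenever*

$$m\le c_\varepsilon M(s_\delta),$$

*with probability greater than $\delta$ no vector with support $\Gamma$ and signs $z$ solves (1.1) for its own data. For $\delta=1/2$, this probability is $1-o(1)$.*

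The same construction gives two further lower bounds.

**Corollary 1.4.** *Let $\log n\le S\le n^{1-\varepsilon}$, with $n$ sufficiently large.*

*(a) There are $\Psi$ and $\Gamma$ for which, if $m\le c\log^3n$ and $z$ is uniformly random, (1.1) fails with probability at least $n^{-1/2}$.*

*(b) There is $\Psi$ for which, if $m\le c_\varepsilon S\log^2n$, with probability $1-o(1)$ some $S$-sparse vector is not recovered by (1.1).*

By (a), the term $\log^3n$ in Romberg's theorem is necessary. By (b) and [3], a restricted isometry constant of order $2S$ below $\sqrt2-1$ requires $S\log^2n$ samples in the worst basis.

We do not claim that (1.7) is optimal, or that (1.4) is optimal outside the range of Theorem 1.3.

### 1.4. Stability

Suppose that $\alpha_0$ has signs $z$ on $\Gamma$ and is arbitrary elsewhere, and that $\|y-\Phi\Psi\alpha_0\|_2\le E$. Let $\alpha^\star$ be any solution of (1.1) or (1.5) with the constraint relaxed to $\|\Phi\Psi\alpha-y\|_2\le E$.

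**Theorem 1.5.** *Assume either (1.4), with $w_j=1$ and $s=s_\delta$, or (1.7), with the weights (1.6) and $s=S\log p+p\log^2n$. If $m\le n^{1-\varepsilon}$, then with probability at least $1-\delta$, for all such $\alpha_0$ and $y$,*

$$\|\alpha^\star-\alpha_0\|_2\le C_\varepsilon\Big(1+\frac{\log n}{\sqrt m}\Big)\Big(\sum_{j\notin\Gamma}w_j|\alpha_{0,j}|+\sqrt{\frac sm}\,E\Big).\tag{1.8}$$

### 1.5. Relationship to previous research

The closest results are (1.2), which builds on [5], and (1.3). Li, Gan and Ling [12] noted the extra logarithm in the bound $S\log^2n$, and avoided it for particular bases by using deterministic pulses.

More is known for sparsity in the standard basis when the pulse has independent entries in time [10, 13]. Mendelson, Rauhut and Ward [13] obtain uniform recovery from $S\log(en/S)$ samples for $S\lesssim\sqrt{n/\log n}$. They remark that their proof does not readily extend to arbitrary bases. Corollary 1.4(b) shows that, for the pulse considered here, such an extension is false. It also shows that sharper restricted isometry estimates, such as the recent one in [2], cannot yield our sample counts.

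Several ingredients are borrowed. Lemma 3.1 is essentially Lemmas 3.1 and 3.2 of [16]. Our dual certificate is a variant of the golfing scheme of Gross [7], as used in [4], and its second stage is a damped randomized Kaczmarz iteration [17]. Rauhut and Ward [15] use $\ell_1$ weights that dominate the sup norms of the basis functions; our weights measure only the excess over a threshold. The lower bound uses classical Riesz products [9], and a representation of the samples in the spirit of the $\ell_1$ quotient property [19].

## 2. Applications

Random convolution models active imaging systems such as radar, where a known pulse is convolved with an unknown range profile [16, Section 2]. The coefficients of a profile are determined by the scene. They may all be positive, or have strongly correlated signs near an edge. Theorems 1.1 and 1.2 apply to each such profile, and Theorem 1.5 allows for noise and weak additional reflectors.

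The reweighting leaves the acquisition unchanged, and the weights can be computed in advance with $O(n)$ fast Fourier transforms. The constants in (1.6) are chosen for the proof and are not tuned for practical signal lengths. We do not treat the random demodulator, which is the other subsampling scheme in [16].

## 3. Theory

For real functions on $\mathbb Z_n$, let $\langle f,g\rangle=n^{-1}\sum_tf(t)g(t)$. A dot denotes the ordinary Euclidean product. The columns $U_j$ form an orthonormal basis of $L^2$. We write $a_t=(U_j(t))_{j\in\Gamma}$ for the rows of $U_\Gamma$, and $[X]_q=(\mathrm E|X|^q)^{1/q}$ for the moments of a random variable.

In the upper bounds we may assume that $n$ is large, because $n\ge m\ge C$. The constant $C_1$ below is sufficiently large and absolute.

### 3.1. Coherence bounds

Let $x$ be a fixed unit vector. Then $(Hx)(t)$ is a sum of independent symmetric bounded variables whose squared bounds add up to at most $2$. Hoeffding's lemma gives $\mathrm E\exp(\lambda (Hx)(t))\le\exp(\lambda^2)$. Consequently, for $q\ge2$,

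$$\mathrm P(|(Hx)(t)|>u)\le2e^{-u^2/4},\qquad[(Hx)(t)]_q\le C\sqrt q,\qquad\mathrm E\,e^{(Hx)(t)^2/8}\le\sqrt2.\tag{3.1}$$

The last bound follows by averaging over a centered Gaussian $\lambda$ of variance $1/4$.

Now let $U,U'$ come from angles $\vartheta,\vartheta'$ and the same two signs. Each row of $H-H'$ has norm at most $\|\sigma-\sigma'\|_2\le\sqrt2\|\vartheta-\vartheta'\|_2$. Since $\Psi$ is orthogonal,

$$\sum_j|U_j(t)-U_j'(t)|^2\le2\|\vartheta-\vartheta'\|_2^2,\qquad\sum_j\|U_j-U_j'\|_{L^2}^2\le2\|\vartheta-\vartheta'\|_2^2.\tag{3.2}$$

**Lemma 3.1.** *The event $\mathcal E$ on which*

$$\max_j\|U_j\|_\infty^2\le16\log n,\qquad\|U_\Gamma z\|_\infty^2\le16S\log n,\qquad\max_t\|a_t\|_2^2\le C(S+\log n)$$

*has probability $1-O(n^{-2})$.*

*Proof.* The first two bounds follow from (3.1) and a union bound. The variable $\|a_t\|_2$ has second moment $S$, and by (3.2) it is $\sqrt2$-Lipschitz in the angles. Apply (A.3) with $q=3\log n$, Markov's inequality, and a union bound over $t$. □

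The next lemma replaces the factor $\log n$ from the coherence by its logarithm.

**Lemma 3.2.** *Let $f=U_\Gamma z$ and $V(t)=\max(f(t)^2,\|a_t\|_2^2)$. With probability at least $1-\delta/2-O(n^{-2})$, the event $\mathcal E$ holds and*

$$\max_j\|fU_j\|_{L^2}^2\le8S\log\frac{96\log n}\delta,\tag{3.3}$$

$$\frac1n\sum_{t:\,V(t)>s}V(t)\le\frac{96S}\delta e^{-s/(16S)}\quad\text{for all }s>0.\tag{3.4}$$

*Proof.* Let $Z=\langle e^{V/(8S)},1\rangle$. By convexity, $e^{\|a_t\|_2^2/(8S)}\le S^{-1}\sum_{j\in\Gamma}e^{U_j(t)^2/8}$. Thus (3.1) gives $\mathrm EZ\le2\sqrt2$, and $Z\le6/\delta$ with probability at least $1-\delta/2$.

On $\mathcal E$, each $U_j^2$ is a probability density bounded by $16\log n$. Jensen's inequality gives

$$\exp\big(\langle f^2,U_j^2\rangle/(8S)\big)\le\langle e^{f^2/(8S)},U_j^2\rangle\le16Z\log n,$$

which proves (3.3). For (3.4), use $V\le16Se^{V/(16S)}\le16Se^{-s/(16S)}e^{V/(8S)}$ when $V>s$. □

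### 3.2. Sparse recovery

All of our upper bounds follow from one sampling theorem, in which $U$ is fixed and only the sample locations are random.

**Theorem 3.3.** *Let $U^*U=nI$, with $\|U_j\|_\infty^2\le16\log n$ and $w_j\ge1$ for all $j$. For $s\ge1$, put*

$$\rho=\max\big(1,\sqrt{s/\log n}\big),\qquad G=\{t:\|a_t\|_2^2\le s\}.$$

*Suppose that there is a function $g$, vanishing off $G$, such that:*

*(i) $n^{-1}\sum_{t\notin G}\|a_t\|_2^2\le10^{-6}\rho^{-2}$;*

*(ii) $\|g\|_{L^2}^2\le s$, $\|g\|_\infty\le\rho\sqrt s$, and $\|gU_j\|_{L^2}^2\le sw_j^2$ for $j\notin\Gamma$;*

*(iii) $|\langle g,U_j\rangle|\le1/10$ for $j\notin\Gamma$, and $\sum_{j\in\Gamma}(w_jz_j-\langle g,U_j\rangle)^2\le\rho^2$.*

*If $m\ge CM(s)$, then with probability $1-O(n^{-2})$ the program (1.5), with $\Phi\Psi=R_\Omega U$, recovers $(\Gamma,z)$. If also $m\le n^{1-\varepsilon}$, then (1.8) holds with the same probability.*

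*Proof.* Define $A_{ij}=U_j(t_i)$ for $1\le i\le m$. Every row of $A$ is a row of $R_\Omega U$. Let $\zeta=(w_jz_j)_{j\in\Gamma}$. We construct $v\in\mathbb R^m$ such that

$$A_\Gamma^*v=\zeta,\qquad|A_j\cdot v|\le w_j/2\quad(j\notin\Gamma),\qquad\|v\|_2^2\le Cs/m.\tag{3.5}$$

Each step discards an event of probability $O(n^{-2})$. Put $k=\lfloor m/2\rfloor$, which is at least a large multiple of $s\log n$.

*Preliminary estimates.* Let $b_i=a_{t_i}1_G(t_i)$. Then $\|b_i\|_2^2\le s$, and (i) gives $I/2\preceq\mathrm Eb_ib_i^*\preceq I$. By (A.5) and the scalar form of (A.2),

$$A_\Gamma^*A_\Gamma\succeq\frac m4I,\qquad\max_j\|A_j\|_2^2\le C(m+\log^2n).\tag{3.6}$$

Next, suppose that $X_1,\dots,X_k$ are martingale differences bounded by $512\rho\sqrt{s\log n}/k$, with conditional variances at most $512^2s/k^2$. By (A.1) and the inequality $\log(1+cu)\ge c\log(1+u)$ for $0<c\le1$,

$$\mathrm P\Big(\Big|\sum_iX_i\Big|\ge\frac1{10}\Big)\le2\exp\left(-\frac{ck\log\big(1+\rho\sqrt{(\log n)/s}\big)}{\rho\sqrt{s\log n}}\right)\le2n^{-3}.\tag{3.7}$$

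Indeed, the fraction in the exponent equals $ck(\log n)/M(s)$ if $s\le\log n$, and $ck(\log2)/s$ otherwise.

*Step 1: sample $g$.* For $i\le k$, set $v_i=g(t_i)/k$. By (ii), estimate (3.7) applies to the centered versions of $v_iU_j(t_i)/w_j$. Together with (iii), it gives

$$\Big|\sum_{i\le k}v_iU_j(t_i)\Big|\le\frac{w_j+1}{10}\qquad(j\notin\Gamma).\tag{3.8}$$

The vectors $Y_i=g(t_i)a_{t_i}$ satisfy $\|Y_i\|_2\le\rho s$, $\mathrm E\|Y_i\|_2^2\le s^2$, and $\mathrm E(x\cdot Y_i)^2\le\rho^2s$ for unit $x$. By (A.2) and (iii), the residual $r_0=\zeta-\sum_{i\le k}v_ia_{t_i}$ obeys

$$\|r_0\|_2\le\rho+C\Big(\frac s{\sqrt k}+\rho\sqrt{\frac{s\log n}k}+\frac{\rho s\log n}k\Big)\le2\rho.$$

The scalar form of (A.2) also gives $\sum_{i\le k}v_i^2\le Ck^{-2}(ks+\rho^2s\log n)\le Cs/k$.

*Step 2: reduce the residual one sample at a time.* Condition on the first $k$ samples, and put $\kappa=64\rho/k$. For $i=1,\dots,k$, define

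$$x_{i-1}=\frac{\|r_{i-1}\|_2}{\kappa s},\qquad\gamma_i=\frac1{s(1+x_{i-1})},\qquad v_{k+i}=\gamma_i\,b_{k+i}\cdot r_{i-1},\qquad r_i=r_{i-1}-v_{k+i}b_{k+i},$$

and let $x_k=\|r_k\|_2/(\kappa s)$. If $m$ is odd, set $v_m=0$. Then $r_k=\zeta-A_\Gamma^*v$. Since $\gamma_is\le1$, we have

$$\gamma_i\|r_{i-1}\|_2\le\kappa,\qquad\|r_i\|_2^2\le\|r_{i-1}\|_2^2-\gamma_i(b_{k+i}\cdot r_{i-1})^2.\tag{3.9}$$

Suppose that $r_{i-1}\ne0$. Write $x=x_{i-1}$ and $\xi=(b_{k+i}\cdot r_{i-1})^2/(s\|r_{i-1}\|_2^2)$. Then $0\le\xi\le1$, and its conditional mean is at least $1/(2s)$. By (3.9), $x_i\le x-x\xi/(2+2x)$. We use $e^{-u}\le1-u/2$ on $[0,1]$ and $1-e^{-x}\le2x/(1+x)$ to obtain

$$e^{x_i}-1\le e^x-1-\frac{\xi xe^x}{4(1+x)}\le\Big(1-\frac\xi8\Big)(e^x-1).$$

A zero residual stays zero. Since $x_0\le k/(32s)$, iteration yields

$$\mathrm Ex_k\le e^{x_0}e^{-k/(16s)}\le e^{-k/(32s)}\le n^{-4}.$$

As $\kappa s\le\rho\le\sqrt n$, Markov's inequality gives $\|r_k\|_2\le1/n$.

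Now fix $j\notin\Gamma$ and consider the terms $v_{k+i}U_j(t_{k+i})$. By (3.9), $|v_{k+i}|\le\kappa\sqrt s$, and $v_{k+i}$ has conditional second moment at most $\kappa^2$. So each term is bounded by $4\kappa\sqrt{s\log n}$ and has conditional second moment at most

$$\kappa^2\min(s,16\log n)\le256^2s/k^2.$$

Because $U_j$ is orthogonal to $U_\Gamma r_{i-1}$, the conditional mean of the term is $-\gamma_i\langle1_{G^c}U_\Gamma r_{i-1},U_j\rangle$. By (i), its absolute value is at most $10^{-3}\kappa/\rho\le1/(10k)$. Therefore (3.7) gives

$$\Big|\sum_{i\le k}v_{k+i}U_j(t_{k+i})\Big|\le\frac15\qquad(j\notin\Gamma).\tag{3.10}$$

Also, (3.9) implies $v_{k+i}^2\le2\kappa(\|r_{i-1}\|_2-\|r_i\|_2)$. These squares add up to at most $4\kappa\rho\le256s/k$.

*Step 3: make the certificate exact.* Add $v'=A_\Gamma(A_\Gamma^*A_\Gamma)^{-1}r_k$ to $v$. By (3.6), $\|v'\|_2\le2/(n\sqrt m)$, so $|A_j\cdot v'|\le8\sqrt{\log n}/n\le1/10$. With (3.8) and (3.10), this proves (3.5).

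*Step 4: duality.* Let $h=\alpha^\star-\alpha_0$, and write $|h|_w=\sum_{j\notin\Gamma}w_j|h_j|$. Optimality of $\alpha^\star$ gives $\zeta\cdot h_\Gamma+|h|_w\le2|\alpha_0|_w$. By (3.5), $\zeta\cdot h_\Gamma\ge-\|v\|_2\|Ah\|_2-|h|_w/2$. Combining these facts with (3.6), we find

$$|h|_w\le4|\alpha_0|_w+C\sqrt{\frac sm}\,\|Ah\|_2,\qquad\|h_\Gamma\|_2\le\frac{2\|Ah\|_2}{\sqrt m}+C\Big(1+\frac{\log n}{\sqrt m}\Big)|h|_w.$$

In the sparse noiseless case, $Ah=0$ and $|\alpha_0|_w=0$, so $h=0$.

If $m\le n^{1-\varepsilon}$, the probability that some location occurs at least $q=\lceil3/\varepsilon\rceil$ times among $t_1,\dots,t_m$ is at most $n(m/n)^q\le n^{-2}$. Otherwise $\|Ah\|_2\le2\sqrt q\,E$, and (1.8) follows. □

We will use the following observation several times. If $s\ge C_1(S+\log^2n)$, then on $\mathcal E$

$$G=\mathbb Z_n,\qquad\rho\sqrt s=\frac s{\sqrt{\log n}}\ge\max\big(s^{3/4},\|U_\Gamma z\|_\infty\big).\tag{3.11}$$

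In particular, (i) then holds automatically.

### 3.3. Proof of Theorem 1.1

Take $w_j=1$, $s=C_1s_\delta$ and $f=U_\Gamma z$. We check the hypotheses of Theorem 3.3 on the event of Lemma 3.2.

If $S\ge\log^2n$, take $g=f$. Condition (iii) is immediate, and (i) and (ii) follow from (3.11) and (3.3).

If $S<\log^2n$, take $g=f1_{\{V\le s\}}$. Then $\|g\|_\infty^2\le s$, which gives (ii). In this range, $u=s/S$ satisfies $u\ge(C_1/2)\log(2S/\delta)$. Since $\rho^2\le s$, the right side of (3.4) multiplied by $\rho^2$ is at most

$$96S^2\delta^{-1}ue^{-u/16}\le10^{-6}.$$

This proves (i), and also $\|f-g\|_{L^2}\le10^{-3}$. Bessel's inequality then gives (iii).

In both cases the total failure probability is at most $\delta/2+O(n^{-2})\le\delta$.

For random signs, it remains to treat $s=C_1(S+\log^2n)$, with $g=f$. Condition on an $H$ that satisfies the first and third bounds of Lemma 3.1. The map $z\mapsto U_j\,(U_\Gamma z)$, from $\ell_2$ to $L^2$, has norm at most $4\sqrt{\log n}$. Moreover,

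$$\mathrm E_z\|fU_j\|_{L^2}^2\le\max_t\|a_t\|_2^2\le C(S+\log n).$$

By (A.4), $\max_j\|fU_j\|_{L^2}^2\le s$ with probability $1-O(n^{-2})$. The other hypotheses follow from (3.11). □

### 3.4. Proof of Theorems 1.2 and 1.5

Let $s=C_1(S\log p+p\log^2n)$, so that (3.11) holds on $\mathcal E$. For $1\le q\le12$, we have $d(u)^q\le Ce^{-\theta^2/16}e^{u^2/8}$. Hence

$$\mathrm E\,d(U_j(t))^q\le Cp^{-64}.\tag{3.12}$$

*Case 1: $p^{30}>\log n$.* Take $g=U_\Gamma z$. Since $|U_j|\le\theta+d(U_j)$, on $\mathcal E$ we have

$$\|gU_j\|_{L^2}\le\theta\sqrt S+4\sqrt S\,(w_j-1)\le\sqrt s\,w_j.$$

This gives (ii). Let $X=(\sum_{j\in\Gamma}(w_j-1)^2)^{1/2}$. By (3.12), $\mathrm EX^2\le CS/\log n$. By (3.2), $X$ is $\sqrt{2\log n}$-Lipschitz in the angles. Thus (A.3) and Markov's inequality show that, with probability at least $1-e^{-p}$,

$$X^2\le C(S/\log n+p\log n)\le\rho^2.$$

This gives (iii).

*Case 2: $p^{30}\le\log n$.* We use $f=\sum_{j\in\Gamma}w_jz_jU_j$. Its coefficients depend on $H$, so (3.1) does not apply to it. We control it through its gradient in the angles.

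Put $S'=S+\log^2n\ge S+p^{60}$, and let

$$Y=S+p^{24}\sum_{j\in\Gamma}\|d(U_j)\|_{L^{12}}^{12}.$$

The $L^2$ derivative of $w_j$ with respect to $U_j$ is $D_j=4p^6d(U_j)^3\operatorname{sgn}U_j$. Monotonicity of the $L^q$ norms gives

$$\|f\|_{L^2}^2=\sum_{j\in\Gamma}w_j^2\le4Y,\qquad\sum_{j\in\Gamma}\|D_j\|_{L^2}^4\le256Y.\tag{3.13}$$

By (3.12), $\mathrm EY\le CS$. By (3.2),

$$\|\nabla Y\|_2^2\le Cp^{48}\sum_{j\in\Gamma}\|U_j\|_{L^{22}}^{22}.$$

So (3.1) gives $[\|\nabla Y\|_2]_p\le Cp^{59/2}\sqrt S$, and (A.3) yields

$$[Y]_p\le C(S+p^{30}\sqrt S)\le CS'.$$

The product rule, both parts of (3.2), and (3.13) now give

$$\|\nabla f(t)\|_2^2\le4\sum_{j\in\Gamma}w_j^2+4\sum_{j\in\Gamma}U_j(t)^2\|D_j\|_{L^2}^2\le CY+C\sum_{j\in\Gamma}U_j(t)^4.$$

Hence $[\|\nabla f(t)\|_2]_p\le Cp\sqrt{S'}$.

Let $\mathrm E'$ denote expectation over the angles alone. Replacing $\sigma_\omega$ by $\sigma_\omega e(2\omega)$ preserves the two signs, the law of the angles, and the weights. It shifts $f$ by two time steps. Therefore $\mathrm E'f$ has period two, and

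$$|\mathrm E'f(t)|^2\le2\,\mathrm E'\|f\|_{L^2}^2\le32\,\mathrm EY\le CS.$$

By (A.3), $[f(t)]_p\le Cp^{3/2}\sqrt{S'}$ for every $t$. Markov's inequality shows that, with probability at least $1-2e^{-p}$,

$$\|f\|_{L^2}^2\le CS',\qquad\|f\|_{L^{10}}\le\|f\|_{L^p}\le Cp^{3/2}\sqrt{S'}.$$

Take $g=f1_{\{|f|\le s^{3/4}\}}$. Since $\|d(U_j)\|_{L^4}\le p^{-3/2}w_j$,

$$\|gU_j\|_{L^2}\le\theta\|f\|_{L^2}+\|f\|_{L^4}\|d(U_j)\|_{L^4}\le C\sqrt{S'}\,(\theta+w_j)\le\sqrt s\,w_j.$$

With (3.11), this gives (ii). Finally,

$$\|f-g\|_{L^2}^2\le s^{-6}\|f\|_{L^{10}}^{10}\le Cp^{15}(S')^5s^{-6}\le10^{-2},$$

which gives (iii).

In either case Theorem 3.3 applies, with total failure probability at most $2e^{-p}+O(n^{-2})\le\delta$. This proves Theorem 1.2. The stability assertion of Theorem 3.3, applied here and in Section 3.3, proves Theorem 1.5. □

### 3.5. Proof of Theorem 1.3 and Corollary 1.4

A vector with support $\Gamma$ and signs $z$ cannot solve (1.1) if there is $h$ with

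$$R_\Omega Uh=0,\qquad z\cdot h_\Gamma+\|h_{\Gamma^c}\|_1<0.\tag{3.14}$$

We arrange for $U_\Gamma z$ to have a peak. We then reproduce the samples of a bump at that peak, at small $\ell_1$ cost, using columns outside $\Gamma$. In this section, constants and $o(1)$ terms may depend on $\varepsilon$.

**The basis.** Put

$$\ell=\min(S,\log n),\qquad L=\lceil10^{-7}\varepsilon\ell\rceil,\qquad N=\Big\lfloor\frac{\varepsilon\log n}{20L}\Big\rfloor.$$

For large $n$, we have $N\ge2^{17}$, $\varepsilon(\log n)/40\le LN\le\varepsilon(\log n)/20$, and $4L-3\le S$. Define

$$K(t)=\Big|\frac1L\sum_{l=0}^{L-1}e(lt)\Big|^2,\qquad Q(t)=\sum_{0<|k|<N}\Big(1-\frac{|k|}N\Big)e(kt).$$

Since $LK$ and $Q+1$ are Fejér kernels, $0\le K\le1$, $\langle K,1\rangle=1/L$, and $-1\le Q\le N-1$.

Write $K^2=\sum_l\kappa_le(l\,\cdot)$. The coefficients of $K$ are $(L-|l|)_+/L^2$. Convolving them gives

$$\kappa_l\ge\frac1{8L}\quad(0\le l\le L/2),\qquad\kappa_0\le\frac1L.\tag{3.15}$$

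Let $\mathcal L$ be the space of real functions with frequencies $|\omega|\le2L-2$. It has dimension $4L-3$, contains all translates of $K^2$, and is mapped onto itself by $H$.

Let $q_1,\dots,q_J$ be the primes in $(N,\,n/(8LN)]$. Chebyshev's estimate gives $J\ge n/\log^3n$. Define

$$d_j=2Lq_j,\qquad g_j(t)=K(t)Q(d_jt).$$

The positive frequencies of $g_j$ form the set $B_j=\{kd_j+l:\ 0<k<N,\ |l|<L\}$. The products $kq_j$ are distinct, so all these frequencies are distinct. They lie strictly between $2L-2$ and $n/2$. Thus the $g_j$ are orthogonal to one another and to $\mathcal L$. Their common $L^2$ norm $\nu$ satisfies

$$\nu^2=\beta\kappa_0\ge\frac N{32L},\qquad\text{where}\quad\beta=\sum_{0<|k|<N}(1-|k|/N)^2\ge N/4.$$

Call $\Psi$ *adapted* if the span of $\Psi_\Gamma$ contains $\mathcal L$, and the vectors $g_j/(\nu\sqrt n)$ are among its columns outside $\Gamma$. We label these columns $1,\dots,J$. Adapted matrices exist because $4L-3\le S$ and $J+S\le n$. We are free to choose the orthobasis $\Psi_\Gamma$ within its span.

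**Proposition 3.4.** *Let $\Psi$ be adapted, $L\le s\le S\log n$, and $m\le cM(s)$ with $c$ sufficiently small. Condition on the phases $\sigma_\omega$ with $|\omega|\le2L-2$. Suppose that $z$ and $\tau\in\mathbb Z_n$, which may depend on these phases, satisfy*

$$|\langle U_\Gamma z,K^2(\cdot-\tau)\rangle|\ge\frac{\sqrt s}{16L}.\tag{3.16}$$

*Then (3.14) has a solution with conditional probability $1-o(1)$, uniformly in these choices.*

*Proof.* Translation preserves the laws of the remaining phases and of the sample locations, so we may take $\tau=0$.

We have $m\le n^{1-\varepsilon}\log^2n$. The expected number of repetitions among $t_1,\dots,t_{2m}$ is at most $2m^2/n=o(m)$. Hence these points contain $\Omega$ with probability $1-o(1)$.

Put $\eta=64/(\nu\sqrt s)$, so that $\eta^2\le2^{17}L/(Ns)\le1$. Define two families of nonnegative products:

$$W_j=\prod_{\omega\in B_j}(1+\operatorname{Re}\sigma_\omega),\qquad R_j=\prod_{i=1}^{2m}(1+\eta g_j(t_i)).$$

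The pairs $(W_j,U_j)$ are independent, since they involve disjoint sets of phases. We have $|B_j|\le2LN$ and $\mathrm E(1+\operatorname{Re}\sigma_\omega)\sigma_\omega=1/2$ for $\omega\in B_j$. It follows that

$$W_j\le n^{\varepsilon/14},\qquad\|U_j\|_\infty\le\sqrt{\log n},\qquad\mathrm EW_j=1,\qquad\mathrm EW_jU_j=\frac{g_j}{2\nu}.\tag{3.17}$$

The $g_j$ are orthogonal and have mean zero, so

$$\mathrm ER_j=1,\qquad\mathrm ER_jR_{j'}=1\quad(j\ne j'),\qquad\mathrm ER_j^2\le\exp(8192m/s).\tag{3.18}$$

*Step 1: an averaging estimate.* Let $X_1,\dots,X_J$ be independent of one another and of $(R_j)_j$. Assume that $|X_j|\le n^{\varepsilon/14}\log^2n$ and $\mathrm E|X_j|\le\log^2n$. Put $D=J^{-1}\sum_j(R_jX_j-\mathrm EX_j)$. We claim that

$$\mathrm ED^2\le n^{-1+\varepsilon/2}\ \text{ if }s\ge\log n,\qquad\mathrm E|D|\le\log^{-3}n\ \text{ if }s<\log n.\tag{3.19}$$

The proof is unchanged if one fixed index $i$ is omitted from all the products $R_j$.

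If $s\ge\log n$, then $m\le2cs\log n$, so $\mathrm ER_j^2\le n^{\varepsilon/4}$. By (3.18), the variables $R_jX_j$ are uncorrelated. Therefore $\mathrm ED^2\le n^{\varepsilon/4+\varepsilon/7}(\log^4n)/J$, which suffices.

If $s<\log n$, put $b=400\sqrt{(\log n)/s}\ge\eta N$ and $\lambda=1/\log(1+b)$. On $[-1,b]$ we have $(1+x)^{1+\lambda}\le1+6x_+$. Also $(g_j)_+\le g_j+K$, which has mean $1/L$. Since $\eta/L\le C/\sqrt{s\log n}$,

$$\mathrm ER_j^{1+\lambda}\le\exp(12m\eta/L)\le\exp\Big(\frac{Cc\log n}{\log(1+\sqrt{(\log n)/s})}\Big)\le n^{\lambda/4}.$$

Let $\widetilde R_j=\min(R_j,\sqrt n)$ and $\iota=n^{-\lambda/4}$. Then $\mathrm E(R_j-\widetilde R_j)\le\iota$. As $\lambda\ge1/\log\log n$ for large $n$, the number $\iota$ is smaller than every fixed negative power of $\log n$.

By splitting into positive and negative parts, we may assume $X_j\ge0$. For $j\ne j'$, (3.18) gives

$$\operatorname{Cov}(\widetilde R_j,\widetilde R_{j'})\le1-(1-\iota)^2\le2\iota.$$

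Since $\mathrm E\widetilde R_j^2\le\sqrt n$, the average $J^{-1}\sum_j\widetilde R_jX_j$ has variance at most $(2\iota+n^{1/2+1/7}/J)\log^4n$. Removing the truncation changes both the average, in mean absolute value, and its expectation by at most $\iota\log^2n$. This proves (3.19).

*Step 2: reproduce the bump.* Let $u_j=W_jR_j/J$ for $j\le J$, and $u_j=0$ otherwise. Taking $X_j=W_j$ in (3.19) shows that $\|u\|_1\to1$ in probability. Set

$$T=\frac{\eta\beta}{2\nu}K^2,\qquad\Delta=Uu-T.$$

We claim that $\sum_{i\le2m}\Delta(t_i)^2\to0$ in probability.

Condition on $t_i$. Apply (3.19), with the $i$th factor omitted from each $R_j$, to

$$X_j=W_jU_j(t_i)(1+\eta g_j(t_i)).$$

The required bounds follow from (3.17). Call the resulting centered average $D_i$. By (3.17) again, $\Delta(t_i)=D_i+T'(t_i)$, where

$$T'(t)=\frac1{2\nu J}\sum_j\Big(K(t)Q(d_jt)+\eta K(t)^2\big(Q(d_jt)^2-\beta\big)\Big).$$

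The polynomials $Q$ and $Q^2-\beta$ have only frequencies $0<|k|<2N$. The absolute values of their coefficients add up to at most $N$ and $N^2$, respectively. For each such $k$, the numbers $kd_j$ are distinct modulo $n$, so $\|J^{-1}\sum_je(kd_j\,\cdot)\|_{L^2}=J^{-1/2}$. Consequently,

$$\|T'\|_{L^2}^2\le\frac{N^4}{\nu^2J}\le\frac{\log^9n}n,\qquad\mathrm E\sum_iT'(t_i)^2=o(1).$$

If $s\ge\log n$, (3.19) gives $\mathrm E\sum_iD_i^2=o(1)$. If $s<\log n$, then $m\le\log^2n$, and (3.19) gives $\mathrm E\sum_i|D_i|=o(1)$. The claim follows.

*Step 3: a descent direction.* Let $\widetilde\Delta$ equal $\Delta$ on $\{t_1,\dots,t_{2m}\}$ and vanish elsewhere. Put $h'=U^*\widetilde\Delta/n$. Then $Uh'=\widetilde\Delta$, and

$$\|h'\|_1\le\sqrt n\,\|h'\|_2=\|\widetilde\Delta\|_2\to0\quad\text{in probability}.$$

Since $T\in\mathcal L$, we can write $T=Uh''$ with $h''$ supported on $\Gamma$. By (3.16) and $\beta/\nu=\nu/\kappa_0\ge\nu L$,

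$$|z\cdot h''_\Gamma|=|\langle U_\Gamma z,T\rangle|\ge\eta\nu\sqrt s/32=2.$$

Take $h=\pm(u-h'-h'')$. The function $Uh$ vanishes at $t_1,\dots,t_{2m}$. For the appropriate sign,

$$z\cdot h_\Gamma+\|h_{\Gamma^c}\|_1\le-2+\|u\|_1+\|h'\|_1,$$

and this is negative with probability $1-o(1)$. □

*Proof of Theorem 1.3.* Given any unit vector $x\in\mathcal L$, we can choose an adapted $\Psi$ with $\Psi_\Gamma z=\sqrt S\,x$. We consider three choices of $x$.

First, if $x$ is constant, then $U_\Gamma z=\pm\sqrt S$. By (3.15), condition (3.16) holds with $s=S$.

For the other two choices, let $x$ be proportional to $\sum_{l\in\Lambda}\cos(2\pi lt/n)$, where $\Lambda$ is a nonempty set of integers in $[1,L/2]$. Then

$$\langle U_\Gamma z,K^2(\cdot-\tau)\rangle=\sqrt{\frac{2S}{|\Lambda|}}\sum_{l\in\Lambda}\kappa_l\operatorname{Re}(\sigma_le(l\tau)).$$

By (3.15), condition (3.16) holds with $s=S|\Lambda|$ whenever the last sum is at least $\frac12\sum_{l\in\Lambda}\kappa_l$.

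Second, let $\Lambda$ consist of the powers of $3$ in $[1,L/2]$, and call its size $r_2$. These integers have no nontrivial relation modulo $n$ with coefficients in $\{0,\pm1,\pm2\}$. Thus $\prod_{l\in\Lambda}(1+\operatorname{Re}(\sigma_le(l\tau)))$ is a probability density in $\tau$, under which each $\operatorname{Re}(\sigma_le(l\tau))$ has mean $1/2$. A suitable $\tau$ therefore exists for every choice of phases.

Third, let $\Lambda=\{1,\dots,r_3\}$, where $r_3=\lfloor\min(L/2,\log_3(1/(2\delta)))\rfloor$. With probability $3^{-r_3}\ge2\delta$, we have $\operatorname{Re}\sigma_l\ge1/2$ for all $l\in\Lambda$. On that event, $\tau=0$ works.

Select the choice that attains $r=\max(1,r_2,r_3)$. Since $\log(1/\delta)\le\ell\le10^7L/\varepsilon$, we have

$$\log(2\ell)\le C(1+r_2),\qquad\log(1/\delta)\le C(1+r_3).$$

Thus $s=Sr$ satisfies $s\ge cs_\delta$ and $L\le s\le S\log n$. By Proposition 3.4, (3.14) has a solution with probability at least $2\delta(1-o(1))$ whenever $m\le c_\varepsilon M(s_\delta)$. □

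*Proof of Corollary 1.4.* For (a), choose $\Gamma_0\subset\Gamma$ of size $S_0=\lfloor(\log n)/4\rfloor$. Apply the preceding proof to $\Gamma_0$, with all signs positive, $\varepsilon=1/2$ and $\delta=e^{-S_0}$. The resulting threshold is at least $cS_0^2\log n$. A solution of (3.14) for $\Gamma_0$ remains a solution for every extension of its signs to $\Gamma$. Random signs are positive on $\Gamma_0$ with probability $2^{-S_0}$. The failure probability is therefore at least $(2e)^{-S_0}\ge n^{-1/2}$.

For (b), Kashin's theorem [8] provides a subspace of $\mathbb R^S$ of dimension $\lfloor S/2\rfloor$ on which $\|\xi\|_1\ge c_0\sqrt S\|\xi\|_2$, with $c_0\in(0,1)$ absolute. Here $4L-3\le S/2$, so we can choose an adapted $\Psi$ for which $\Psi_\Gamma^*\mathcal L$ lies in that subspace.

Write $K^2=U_\Gamma\xi$. The vector $\xi$ belongs to the subspace and depends only on the phases with $|\omega|\le2L-2$. Let $z=\operatorname{sgn}\xi$, with either sign at zero entries. By (3.15),

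$$\langle U_\Gamma z,K^2\rangle=\|\xi\|_1\ge c_0\sqrt S\,\|K^2\|_{L^2}\ge\frac{c_0\sqrt{SL}}{16L}.$$

Proposition 3.4 applies with $s=c_0^2SL$, and $M(s)\ge c_\varepsilon S\log^2n$. □

## Appendix A. Concentration inequalities

*Freedman's inequality* [6]. Let $X_i$ be martingale differences with $|X_i|\le B$, whose conditional variances add up to at most $V$. Then, for $u>0$,

$$\mathrm P\Big(\Big|\sum_iX_i\Big|\ge u\Big)\le2\exp\Big(-\frac u{2B}\log\Big(1+\frac{Bu}V\Big)\Big).\tag{A.1}$$

*Talagrand's inequality*, in the form given by Bousquet [1]. Let $Y_1,\dots,Y_k$ be independent, identically distributed vectors with $\|Y_i\|_2\le B$ and $\mathrm E(x\cdot Y_i)^2\le\tau^2$ for all unit $x$. With probability at least $1-n^{-3}$,

$$\Big\|\sum_i(Y_i-\mathrm EY_i)\Big\|_2\le C\Big(\sqrt{k\,\mathrm E\|Y_1\|_2^2}+\tau\sqrt{k\log n}+B\log n\Big).\tag{A.2}$$

For scalars $0\le Y_i\le B$, this gives $\sum_iY_i\le C(k\,\mathrm EY_1+B\log n)$.

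*The Maurey–Pisier inequality* [14, Chapter 2]. A locally Lipschitz function $X$ of a standard Gaussian vector satisfies $[X-\mathrm EX]_q\le C\sqrt q\,[\|\nabla X\|_2]_q$ for $q\ge2$. A uniform angle is a $\sqrt{2\pi}$-Lipschitz image of a standard Gaussian variable. Conditioning on $\sigma_0,\sigma_{n/2}$ therefore gives, for functions of the pulse,

$$[X-\mathrm E'X]_q\le C\sqrt q\,[\|\nabla X\|_2]_q.\tag{A.3}$$

Here $\mathrm E'$ and $\nabla$ refer to the angles. The two signs have four equally likely values, so $\mathrm E'X\le4\mathrm EX$ when $X\ge0$.

*Rademacher sums* [11, Theorem 7.3]. If $z$ has independent uniform signs and $T$ is a linear map into a Euclidean space, then

$$\mathrm P\big(\|Tz\|\ge\mathrm E\|Tz\|+u\|T\|\big)\le Ce^{-cu^2}.\tag{A.4}$$

*The matrix Chernoff inequality* [18, Theorem 1.1]. Let $b_1,\dots,b_m\in\mathbb R^S$ be independent, with $\|b_i\|_2^2\le s$ and $\mathrm Eb_ib_i^*\succeq I/2$. Then

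$$\mathrm P\Big(\lambda_{\min}\Big(\sum_ib_ib_i^*\Big)\le m/4\Big)\le Se^{-m/(16s)}.\tag{A.5}$$
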